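# Sharp Limits of Moving Anchor Extragradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alcala, Chow and Sunkula let the anchor of the EAG-V and FEG methods move by $\gamma_kG(z^k)$ at step $k$, and observed numerical gains over a fixed anchor. We study how large such gains can be. For both methods, no choice of real $\gamma_k$, even one made with full knowledge of the problem, brings the worst-case squared gradient norm below $(4-o(1))\|z^0-z^*\|^2/(\tau N)^2$, where $\tau$ is the effective step size. Fixed anchor FEG already attains this bound. For FEG we then find the exact worst-case order for negative anchor steps of nonincreasing size, bounded by a suitable fraction of $\tau$. If the extragradient step is strictly below its maximum, such steps preserve the $O(1/N^2)$ rate if and only if $\gamma_k=O(1/\ln k)$. At the maximal step the criterion is $\sum|\gamma_k|/k<\infty$. Finally, for non-maximal extragradient steps and schedules of arbitrary sign obeying the same bound, we prove a sharp trade-off: a worst-case constant $M$ on the gradient norm allows a speedup of $(\ln N)^{\log_2M+O(1)}$ on strongly monotone problems, and no more.

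## 1. Introduction

For a smooth minimax problem

$$\min_{x\in\mathbb R^{n_1}}\max_{y\in\mathbb R^{n_2}}L(x,y),\tag{1.1}$$

progress can be measured by the norm of the saddle operator $G=(\nabla_xL,-\nabla_yL)$. Anchored extragradient methods reduce $\|G(z^N)\|^2$ at the optimal rate $O(1/N^2)$ by pulling every iterate towards the starting point. The main examples are EAG-V [16] for convex-concave problems and FEG [9], which also covers negative comonotone problems.

Alcala, Chow and Sunkula [1] replaced the starting point by a moving anchor,

$$\bar z^{k+1}=\bar z^k+\gamma_{k+1}G(z^{k+1}),\qquad \bar z^0=z^0,\tag{1.2}$$

and left the other coefficients unchanged. They proved the $O(1/N^2)$ rate for positive $\gamma_k$ with $\sum\gamma_k/k$ small enough. For negative $\gamma_k$ they also imposed a safeguard depending on the current gradient.

### 1.1. Motivations and Contributions

The experiments in [1] suggest that a moving anchor improves the constant in the rate, and the better sign of $\gamma_k$ changes from one problem to another. That paper asks for a tighter analysis of negative steps and for an account of how $\gamma_k$ affects convergence. Its sequel [2] still describes the advantage as poorly understood.

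Let $R$ be the Lipschitz constant of $G$, $\rho\le0$ its comonotonicity parameter, $\alpha\le1/R$ the step of FEG, $\tau=\alpha+2\rho>0$, and $D=\|z^0-z^*\|$. We prove the following.

1. **The worst-case constant cannot be improved** (Theorems 4.2 and 4.3). For each large $N$ there is one bilinear problem in two variables on which *every* real sequence $\gamma_k$ gives FEG a squared gradient norm of at least $(4-O(1/N))D^2/(\tau N)^2$. This matches the fixed anchor guarantee. The same lower bound holds for EAG-V, with its limiting step in place of $\tau$.

2. **The exact cost of negative steps** (Theorem 5.4). Let $\gamma_k=-\tau\eta_k$, where $\eta_k\ge0$ is nonincreasing and $\eta_1<1$. If $\rho<0$, let $\eta_1$ be sufficiently small. For $\alpha<1/R$, the worst-case gradient norm of FEG over all problems, linear or not, has exact order
$$\frac{D}{\tau N}\exp\Big(\sum_{\sqrt N<k\le N}\frac{\eta_k}{k}\Big).$$
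Thus the method forgets the anchor steps taken before time $\sqrt N$. For $\alpha=1/R$ the sum runs over all $k\le N$ instead.

3. **The gain is polylogarithmic, with a sharp exponent** (Theorem 6.4). Suppose that $\sup|\gamma_k|<\tau$, with arbitrary signs, and that FEG guarantees $\|G(z^N)\|\le MD/(\tau N)$. Then on a fixed strongly monotone quadratic it gains at most a factor of order $(\ln N)^{\log_2M+O(1)}$ over the fixed anchor. For $\alpha<1/R$, the schedules $\gamma_k\sim-p\tau/\ln k$ attain this exponent, up to the $O(1)$ term, on every strongly monotone problem. They also give $\|G(z^N)\|^2=o(1/N^2)$ on every problem.

We also show that, for FEG, neither the smallness condition nor the safeguard of [1] is needed (Theorem 3.2).

## 2. Prior Work & Preliminaries

### 2.1. Halpern iteration and moving anchors

Anchoring goes back to Halpern [8], and its sharp rate for nonexpansive maps is due to Lieder [10]. The effect of the weight given to a fixed anchor is analyzed in continuous time in [13].

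The closest work after [1] changes this weight along with the anchor. Yuan and Zhang [17] use weights $r/(k+r)$ with $r>1$ and a constant negative anchor step of size less than $(1-1/r)\tau$. They obtain $O(1/N^2)$ and $o(1/N^2)$ rates. Tran-Dinh and Nguyen-Trung [15] and Sun, Zhang and Zhao [14] extend this approach. Boţ, Chenchene and Fadili [4] show, for a related continuous-time system, that the little-$o$ rate fails at the ends of the parameter range.

The method of [1] has $r=1$, where the range of anchor steps in [17] shrinks to zero. The schedules studied here are therefore outside those results. Conversely, our lower bounds do not apply to methods with other weights.

### 2.2. Lower bounds for extragradient methods

Yoon and Ryu [16] proved that the order $1/N^2$ is optimal. Shugart and Altschuler [12] sharpened the constant for methods that move in the span of the observed values of $G$. For $2N$ evaluations their bound is $(27/16-o(1))R^2D^2/N^2$, whereas FEG guarantees $4R^2D^2/N^2$. Section 4 closes this gap for the moving anchor methods of [1].

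Without an anchor, extragradient has rate $\Theta(1/N)$ [6, 7]. Our lower bound in Section 5 uses the hard problem of [6], a rotation with frequency of order $N^{-1/2}$. Viewing a method on quadratics as a complex polynomial is standard [3, 12].

### 2.3. Preliminaries

We call (1.1) *admissible* if $G$ is $R$-Lipschitz, has a zero $z^*$, and satisfies

$$\langle G(z)-G(z'),z-z'\rangle\ge\rho\|G(z)-G(z')\|^2\quad\text{for all }z,z'.$$

Throughout, $\rho\le0$. The value $\rho=0$ is the convex-concave case. All our lower bounds use the functions

$$L(x,y)=\tfrac\mu2x^2+\nu xy-\tfrac\mu2y^2,\qquad x,y\in\mathbb R.\tag{2.1}$$

In the coordinate $z=x-iy$, the operator $G$ is multiplication by $\mu+i\nu$. It is admissible when $\mu^2+\nu^2\le R^2$ and $\mu\ge\rho(\mu^2+\nu^2)$.

## 3. Original Algorithm, FEG with moving anchor

Fix $0<\alpha\le1/R$ with $\tau=\alpha+2\rho>0$. The method consists of (1.2) and

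$$\begin{aligned}
z^{k+1/2}&=z^k+\tfrac1{k+1}(\bar z^k-z^k)-\tfrac{k}{k+1}\tau G(z^k),\\
z^{k+1}&=z^k+\tfrac1{k+1}(\bar z^k-z^k)-\alpha G(z^{k+1/2})-\tfrac{k}{k+1}2\rho G(z^k).
\end{aligned}$$

The rate theorem of [1] takes $\alpha=1/R$, and its Lyapunov lemma allows smaller steps. For a schedule $(\gamma_k)$, define the worst-case constant

$$W_N=\sup\frac{\tau N\|G(z^N)\|}{\|z^0-z^*\|}.$$

The supremum is over admissible problems of all dimensions, their zeros $z^*$, and all $z^0\ne z^*$. Put

$$\kappa=\alpha R\le1,\quad \sigma=\frac\alpha\tau\ge1,\quad a_k=\frac{\gamma_k}{\tau k},\quad b_k=|a_k|,$$

$$\Gamma_N=\sum_{k=1}^Na_k,\qquad B_N=\sum_{k=1}^Nb_k,\qquad \Lambda_N=\exp\Big(-\sum_{\sqrt N<k\le N}a_k\Big).$$

Unless stated otherwise, the positive constants $c,C$, the constants in $\asymp$, and the threshold in "for large $N$" depend only on $\kappa$, $\sigma$ and the bound $\bar\eta$ of Sections 5 and 6.

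**Scaled variables.** Translate and rescale so that $z^*=0$ and $\|z^0\|=1$. Let $F=\tau G$, $F_k=F(z^k)$, $\hat F_k=F(z^{k+1/2})$, and

$$w_k=\bar z^k,\quad u_k=kF_k,\quad \hat u_k=(k+1)\hat F_k,\quad q_k=\|\hat u_k-u_k\|,\quad d_k=\hat u_k-\tfrac12(u_k+u_{k+1}).$$

The method becomes

$$(k+1)z^{k+1/2}=kz^k+w_k-u_k,\quad (k+1)(z^{k+1}-z^{k+1/2})=\sigma(u_k-\hat u_k),\quad w_{k+1}=w_k+a_{k+1}u_{k+1}.\tag{3.1}$$

Since $F$ is $(\kappa/\sigma)$-Lipschitz,

$$\|u_{k+1}-\hat u_k\|\le\kappa q_k,\qquad\|u_{k+1}-u_k\|\le2q_k,\qquad\|d_k\|\le q_k.\tag{3.2}$$

Set $v(z)=z+\frac{\sigma-1}2F(z)$. Comonotonicity says exactly that

$$\langle F(z)-F(z'),v(z)-v(z')\rangle\ge0.\tag{3.3}$$

Write $v_k=v(z^k)$ and $\hat v_k=v(z^{k+1/2})$. By (3.1),

$$p_k:=(k+1)v_{k+1}-kv_k=w_k-\hat u_k-(\sigma-1)d_k=w_k-\tfrac12(u_k+u_{k+1})-\sigma d_k.\tag{3.4}$$

**Quadratics.** On (2.1) we have $F(z)=\lambda z$ with $\lambda=\tau(\mu+i\nu)$, and we may take $z^0=1$. Put $s=\lambda(1-\sigma\lambda)$ and $m=1-s$. Then (3.1) reads

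$$u_{k+1}=mu_k+sw_k,\qquad w_{k+1}=w_k+a_{k+1}u_{k+1},\qquad u_0=0,\ w_0=1.\tag{3.5}$$

Eliminating the anchor gives

$$u_{k+1}=(1+m+sa_k)u_k-mu_{k-1},\qquad u_0=0,\ u_1=s.\tag{3.6}$$

**The Lyapunov functional.** By (3.3), both $g_k=\langle u_k,v_k\rangle$ and $M_k=k(k+1)\langle F_{k+1}-F_k,v_{k+1}-v_k\rangle$ are nonnegative. Define $r_k,\tilde r_{k+1}\ge0$ and $V_k$ by

$$r_k^2=\|u_k-w_k\|^2+2g_k,\qquad\tilde r_{k+1}^2=\|u_{k+1}-w_k\|^2+2g_{k+1},\qquad V_k=\|w_k\|^2+r_k^2.$$

The first inequality below is the potential argument of Lee and Kim [9] in these variables.

**Lemma 3.1.** *For all real anchor steps and all $k\ge0$,*

$$\tilde r_{k+1}^2\le r_k^2-(1-\kappa^2)q_k^2-2M_k,\tag{3.7}$$

$$V_{k+1}\le e^{2b_{k+1}}\big(V_k-(1-\kappa^2)q_k^2\big).\tag{3.8}$$

*Proof.* We have $k(v_{k+1}-v_k)=p_k-v_{k+1}$ and $(k+1)(v_{k+1}-v_k)=p_k-v_k$. Hence $M_k=\langle u_{k+1}-u_k,p_k\rangle-g_{k+1}+g_k$. By (3.4),

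$$2\langle u_{k+1}-u_k,p_k\rangle=\|u_k-w_k\|^2-\|u_{k+1}-w_k\|^2-\sigma\big(q_k^2-\|u_{k+1}-\hat u_k\|^2\big).$$

Together with (3.2), this gives (3.7).

Next, $2\|w\|^2+2\|u-w\|^2=\|u\|^2+\|2w-u\|^2$. The update $w\mapsto w+au$ acts on the pair $(u,2w-u)$ by the matrix $\left(\begin{smallmatrix}1&0\\2a&1\end{smallmatrix}\right)$, whose norm is $|a|+\sqrt{1+a^2}\le e^{|a|}$. Thus $V_{k+1}\le e^{2b_{k+1}}(\|w_k\|^2+\tilde r_{k+1}^2)$, and (3.8) follows. ∎

**Theorem 3.2.** *Every real schedule satisfies $W_N\le2e^{B_{N-1}}$.*

*Proof.* We have $\|u_N\|\le\|w_{N-1}\|+\tilde r_N\le\sqrt{2V_{N-1}}$. Now use (3.8) and $V_0=2$. ∎

The FEG schedules of [1] satisfy $|\gamma_{k+1}|/(k+1)\le1/c_{k+1}-1/c_k$, where $c_k$ decreases to a positive limit. They therefore have the $O(1/N^2)$ rate with any signs, without a safeguard, and without a condition on the size of that limit.

## 4. No moving anchor improves the worst-case constant

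On a rotation, the last gradient is a tridiagonal determinant, and the anchor steps enter only the imaginary part of the matrix. A classical inequality then removes them.

**Lemma 4.1** (Ostrowski–Taussky [11]). *If $X,Y$ are real symmetric matrices and $X\succ0$, then $|\det(X+iY)|\ge\det X$.*

*Proof.* The ratio of the two sides is $\prod_j|1+it_j|$, where the $t_j$ are the real eigenvalues of $X^{-1/2}YX^{-1/2}$. ∎

Let $T_n(\phi)$ be the $n\times n$ tridiagonal matrix with diagonal entries $2\cos\phi$ and off-diagonal entries $-1$. It is positive definite for $0<\phi<\pi/(n+1)$, and $\det T_n(\phi)=\sin((n+1)\phi)/\sin\phi$.

**Theorem 4.2.** *For large $N$, the problem $L(x,y)=\frac{\pi}{\tau N}xy$ is admissible, and for all real $\gamma_1,\gamma_2,\dots$, FEG with moving anchor satisfies*

$$\|G(z^N)\|\ge\Big(2-\frac CN\Big)\frac{\|z^0-z^*\|}{\tau N}.$$

*In particular, $2-C/N\le\inf_\gamma W_N\le2$.*

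The problem does not depend on the anchor steps. The bound therefore also covers adaptive, randomized and line-search rules.

*Proof.* Here $\lambda=i\omega$ with $\omega=\pi/N$, so $s=i\omega(1-i\sigma\omega)$ and $m=1-i\omega-\sigma\omega^2$. By (3.6),

$$u_N=s\,(1-i\sigma\omega)^{N-1}\det Z,$$

where $Z$ is symmetric and tridiagonal of order $N-1$, with

$$Z_{kk}=\frac2{1-i\sigma\omega}+i\omega(a_k-1),\qquad Z_{k,k+1}=-\frac{\sqrt m}{1-i\sigma\omega}.$$

We have $\sqrt m=1-i\omega/2-\sigma\omega^2/2+\omega^2/8+O(\omega^3)$, and the real parts of the entries are even in $\omega$. Hence

$$\operatorname{Re}Z_{kk}=\frac2{1+\sigma^2\omega^2},\qquad\operatorname{Re}Z_{k,k+1}=-\frac{1+\omega^2/8+O(\omega^4)}{1+\sigma^2\omega^2}.$$

So $\operatorname{Re}Z$ equals $T_{N-1}(\phi)$ times a scalar $1+O(\omega^2)$, where $\phi=\omega/2+O(\omega^3)$. Lemma 4.1 gives

$$|u_N|\ge\big(1-O(1/N)\big)\,\omega\,\frac{\sin N\phi}{\sin\phi}=2-O(1/N).$$

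The upper bound on $\inf_\gamma W_N$ is Theorem 3.2 with $\gamma=0$. ∎

EAG-V with moving anchor consists of (1.2) and

$$z^{k+1/2}=z^k+\tfrac{\bar z^k-z^k}{k+2}-\alpha_kG(z^k),\qquad z^{k+1}=z^k+\tfrac{\bar z^k-z^k}{k+2}-\alpha_kG(z^{k+1/2}),$$

$$\alpha_{k+1}=\alpha_k\Big(1-\frac{\alpha_k^2R^2}{(k+1)(k+3)(1-\alpha_k^2R^2)}\Big).$$

For $0<\alpha_0<3/(4R)$ the steps decrease to a limit $\alpha_\infty>0$ [16]. The recursion then gives $\alpha_k=\alpha_\infty+O(1/(k+1))$.

**Theorem 4.3.** *Let $0<\alpha_0<3/(4R)$ and $L(x,y)=\frac\pi{\alpha_\infty(N+1)}xy$. For large $N$ and all real anchor steps, EAG-V with moving anchor satisfies*

$$\|G(z^N)\|\ge\Big(2-\frac CN\Big)\frac{\|z^0-z^*\|}{\alpha_\infty N}.$$

*Here $C$ and the threshold for $N$ depend only on $\alpha_0R$.*

*Proof.* Take $z^0=1$. Put $\theta=\pi/(N+1)$, $\omega=\theta/\alpha_\infty$, $U_k=(k+1)G(z^k)$, and

$$\chi_k=(1-i\alpha_k\omega)^{-1},\qquad\psi_k=1-\tfrac{k+2}{k+1}\alpha_k^2\omega^2\chi_k.$$

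The method reads $\chi_kU_{k+1}-\psi_kU_k=i\omega\bar z^k$. Taking differences in $k$ gives $U_N\prod_{k=0}^{N-1}\chi_k=i\omega\det Z$. Here $Z$ is symmetric and tridiagonal, indexed by $0\le k<N$, with

$$Z_{kk}=\psi_k+\chi_{k-1}+\frac{i\omega\gamma_k}{k+1},\qquad Z_{k,k+1}=-\sqrt{\chi_k\psi_k},\qquad\chi_{-1}:=1,\ \gamma_0:=0.$$

Up to errors $O(\theta^2/(k+1))$, the real parts of these entries are $2-2\theta^2$ and $-(1-\frac78\theta^2)$. By diagonal dominance,

$$\operatorname{Re}Z\succeq(1-\tfrac78\theta^2)(T-E),\qquad T=T_N(\theta/2),\quad E=\operatorname{diag}\big(C\theta^2/(k+1)\big).$$

Cramer's rule gives

$$(T^{-1})_{kk}=\frac{\sin((k+1)\theta/2)\,\sin((N-k)\theta/2)}{\sin(\theta/2)}\le k+1.$$

Therefore $\operatorname{tr}(T^{-1}E)\le C/N$. It follows that $T-E\succ0$ and $\det(T-E)\ge(1-C/N)\det T$. Since $|\chi_k|\le1$ and $\det T=1/\sin(\theta/2)\geq2/\theta$, Lemma 4.1 yields $|U_N|\ge(2-C/N)/\alpha_\infty$. ∎

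## 5. Exact convergence rates for negative $\gamma_k$

The rest of the paper concerns FEG. In this section we fix $\bar\eta\in(0,1)$ and assume

$$\gamma_k=-\tau\eta_k,\qquad\bar\eta\ge\eta_1\ge\eta_2\ge\dots\ge0.\tag{5.1}$$

Then $b_k=\eta_k/k$ and $\Lambda_N\ge1$. For $1\le n\le N$,

$$e^{B_N-B_n}\le(N/n)^{\bar\eta},\qquad\Lambda_N\le(2\sqrt N)^{\bar\eta},\qquad\Lambda_n\le(2\sqrt{N/n})^{\bar\eta}\Lambda_N.\tag{5.2}$$

Our aim is to replace the factor $e^{B_{N-1}}$ in Theorem 3.2 by $\Lambda_N$. We split $u_k$ into its average over $h\approx\sqrt N$ steps and a remainder. The dissipation $q_k^2$ in (3.8) controls the remainder. To control the average, we apply monotonicity between the trajectory and its shift by $h$ steps, a device familiar from contraction semigroups [5].

### 5.1. Bounds on the anchor and the gradient

The first lemma shows that a suitable extrapolation of the anchor is a running average of the iterates.

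**Lemma 5.1.** *Let $v_k,F_k,w_k,\epsilon_k$ be any vectors such that, for $k\ge0$,*

$$v_{k+1}+F_{k+1}=\frac{kv_k+w_k}{k+1}+\epsilon_k,\qquad\|v_{k+1}\|\le\|v_{k+1}+F_{k+1}\|,\qquad w_{k+1}=w_k-\eta_{k+1}F_{k+1}.\tag{5.3}$$

*These relations do not involve $v_0$, so set $v_0=w_0$. Let $P_k=v_k+(w_k-v_k)/(1-\eta_{k+1})$ and $\mu_k=\max(\|v_k\|,\|P_k\|)$. Then*

$$\mu_0=\|w_0\|,\qquad\|w_k\|\le\mu_k,\qquad\mu_{k+1}\le\mu_k+\frac{\|\epsilon_k\|}{1-\bar\eta}.$$

*Proof.* Write $\eta=\eta_{k+1}$. Since $w_k=(1-\eta)P_k+\eta v_k$, we have $\|w_k\|\le\mu_k$. With $P'=(w_{k+1}-\eta v_{k+1})/(1-\eta)$, substitution gives

$$\begin{aligned}
v_{k+1}+F_{k+1}&=v_k+\tfrac{1-\eta}{k+1}(P_k-v_k)+\epsilon_k,\\
P'&=P_k+\tfrac\eta{k+1}(v_k-P_k)-\tfrac\eta{1-\eta}\epsilon_k,\\
P_{k+1}&=v_{k+1}+\tfrac{1-\eta}{1-\eta_{k+2}}(P'-v_{k+1}).
\end{aligned}\tag{5.4}$$

Apart from the error terms, all three right sides are convex combinations. This proves the last inequality. ∎

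By (3.2)–(3.4), the FEG trajectory satisfies (5.3) with

$$\epsilon_k=\frac{u_{k+1}-\hat u_k-(\sigma-1)d_k}{k+1},\qquad\|\epsilon_k\|\le\frac{\sigma q_k}{k+1}.$$

For $1\le h\le n$ define

$$Q_n=1+\sum_{j=0}^{n-1}\frac{q_j}{j+1},\qquad A(h,n)=h^{\bar\eta-1}+\max_{h\le j\le2n}\big(\|v_j\|+\|w_j\|\big)+\sum_{j=h}^{2n-1}\frac{q_j}{j+1}.$$

Lemma 5.1 gives $A(h,n)\le CQ_{2n}$. The next lemma is the main estimate.

**Lemma 5.2.** *Let $\kappa<1$. For all integers $1\le h\le n$,*

$$\|u_n\|\le CA(h,n)e^{B_n-B_h}+C\sum_{j=n}^{n+h-1}q_j+\frac{C(\sigma-1)}h\sum_{j=h}^{2n-1}e^{B_n-B_j}q_j,$$

*where $C$ depends only on $\kappa$ and $\sigma$.*

*Proof.* Write $A=A(h,n)$, and write $\delta X_k=X_{k+h}-X_k$ for any sequence $X$. Put

$$f_k=w_k-v_k,\qquad S_k=\frac{k+h}h\,\delta v_k,\qquad\xi_k=\frac{\delta w_k}h,\qquad\zeta_k=\frac{2q_k+q_{k+h}}h.$$

In Steps 1–3, $h\le k<n$.

*Step 1: monotonicity at lag $h$.* Let $v_k'=v_k+f_k/(k+1)-\hat F_k$. By (3.1) and (3.4),

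$$\hat v_k-v_k'=\frac{1+\sigma}2\cdot\frac{\hat u_k-u_k}{k+1},\qquad v_{k+1}-v_k'=-\frac{(\sigma-1)d_k}{k+1}.$$

By (3.3), $\langle\delta\hat F_k,\delta\hat v_k\rangle\ge0$. Completing the square therefore gives

$$\|\delta v_k'\|^2\le\|\delta v_k'+\delta\hat F_k\|^2+\|\delta\hat v_k-\delta v_k'\|^2.$$

Direct computation shows that

$$\frac{k+h+1}h\big(\delta v_k'+\delta\hat F_k\big)=S_k+\xi_k-\frac{f_k}{k+1}=:S_k'.$$

Since $k+h+1\le2(k+1)$, we obtain

$$\|S_{k+1}\|\le\big(\|S'_k\|^2+\sigma^2\zeta_k^2\big)^{1/2}+(\sigma-1)\zeta_k.\tag{5.5}$$

*Step 2: the displacement of the anchor.* By (5.3),

$$\delta w_k=\sum_{j=k}^{k+h-1}\eta_{j+1}\Big(v_{j+1}-v_j-\frac{f_j}{j+1}-\epsilon_j\Big).$$

Summation by parts gives

$$\sum_{j=k}^{k+h-1}\eta_{j+1}(v_{j+1}-v_j)=\eta_{k+h}\,\delta v_k+\sum_{j=k+1}^{k+h-1}(\eta_j-\eta_{j+1})(v_j-v_k).$$

As $\eta_j$ and $b_j$ are nonincreasing,

$$\|\xi_k\|\le b_{k+1}(\|S_k\|+A)+\ell_k,\qquad\ell_k=\frac{2A}h(\eta_{k+1}-\eta_{k+h})+\frac1h\sum_{j=k}^{k+h-1}\|\epsilon_j\|.\tag{5.6}$$

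Moreover $\sum_{k=h}^{n-1}\ell_k\le(2+\sigma)A$.

*Step 3: a functional at lag $h$.* Bounding $f_k/(k+1)$ by its norm would lose a logarithm. To avoid this, define for $h\le k\le n$

$$H_k=2A^2-\frac1h\sum_{j=k}^{k+h-1}\|f_j\|^2\in[A^2,2A^2],\qquad Y_k=\big(\|S_k\|^2+H_k\big)^{1/2}\ge A.$$

We have $\delta v_k=h\xi_k-\delta f_k$ and $2\langle\delta f_k,f_k\rangle\le\|f_{k+h}\|^2-\|f_k\|^2$. Hence $-\frac2h\langle\delta v_k,f_k\rangle\le H_k-H_{k+1}+2A\|\xi_k\|$, and so

$$\Big\|S_k-\frac{f_k}{k+h}\Big\|^2+H_{k+1}\le Y_k^2+2A\|\xi_k\|+\frac{A^2}{(k+h)^2}.$$

The triangle inequality, the bound $\sqrt{Y^2+t}\le Y+t/(2Y)$, and (5.6) now give

$$\begin{aligned}
\big(\|S'_k\|^2+H_{k+1}\big)^{1/2}&\le Y_k+\Big(1+\frac A{Y_k}\Big)\|\xi_k\|+\frac A{2(k+h)^2}+A\Big(\frac1{k+1}-\frac1{k+h}\Big)\\
&\le(1+b_{k+1})Y_k+3Ab_{k+1}+\ell_k',
\end{aligned}$$

where $\ell_k'\ge0$ and $\sum_{k=h}^{n-1}\ell_k'\le CA$. By (5.5),

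$$Y_{k+1}\le\Big[\big(e^{b_{k+1}}Y_k+3Ab_{k+1}+\ell_k'\big)^2+\sigma^2\zeta_k^2\Big]^{1/2}+(\sigma-1)\zeta_k.$$

*Step 4: summation.* Divide by $e^{B_{k+1}}$ and iterate. Minkowski's inequality gives

$$\frac{Y_n}{e^{B_n}}\le\frac{Y_h}{e^{B_h}}+\sum_{k=h}^{n-1}\frac{3Ab_{k+1}+\ell_k'+(\sigma-1)\zeta_k}{e^{B_{k+1}}}+\sigma\Big(\sum_{k=h}^{n-1}\frac{\zeta_k^2}{e^{2B_{k+1}}}\Big)^{1/2}.$$

Here $Y_h\le CA$, $b_{k+1}e^{-B_{k+1}}\le e^{-B_k}-e^{-B_{k+1}}$, and $e^{-B_{k+1}}\le2e^{-B_{k+h}}$. By (3.8), $\sum_je^{-2B_j}q_j^2\le2/(1-\kappa^2)$. The last term is therefore at most $C/h$, which is at most $Ch^{\bar\eta-1}e^{-B_h}\le CAe^{-B_h}$. We conclude that

$$\|S_n\|\le CAe^{B_n-B_h}+\frac{C(\sigma-1)}h\sum_{j=h}^{2n-1}e^{B_n-B_j}q_j.$$

Finally, summing (3.4) gives

$$S_n+v_n=\frac1h\sum_{j=n}^{n+h-1}\big(w_j-\hat u_j-(\sigma-1)d_j\big).$$

By (3.2), each vector $\hat u_j+(\sigma-1)d_j$ in this sum is within $2\sigma\sum_{i=n}^{n+h-1}q_i$ of $u_n$. The lemma follows. ∎

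The matching lower bounds come from the scalar recurrence.

**Lemma 5.3.** *In (3.5), suppose that $|m|\le1$, and that the integers $1\le h\le N$ satisfy*

$$h|s|\ge36,\qquad N(1-|m|)\le\tfrac14,\qquad(h+1)(1+\ln h)(1-|m|)\le\tfrac12.$$

*Then $|u_N|\ge ce^{B_N-B_h}-2$.*

*Proof.* Lemma 5.1 applies with $F_k=u_k/k$, $v_k=mu_k/(sk)$ and $\epsilon_k=0$. Hence $|w_k|\le1$. Put $e_k=u_k-w_k$, and abbreviate $b=b_{k+1}$, $b'=b_{k+2}$. Then

$$e_{k+1}=(1+b)me_k+bw_k,\qquad w_{k+1}=(1-b)w_k-bme_k.$$

The deficit $t_k=\max(0,1-|e_k|)$ satisfies $t_0=0$ and $t_{k+1}\le\frac{k+2}{k+1}(t_k+1-|m|)$. So $t_h\le(h+1)(1+\ln h)(1-|m|)$, and $|e_h|\ge1/2$.

For $k\ge h$ put $\tilde e_k=e_k-b_{k+1}w_k/s$, so that $|\tilde e_k-e_k|\le1/36$. Using $s+m=1$, we find

$$\tilde e_{k+1}-(1+b)m\tilde e_k=s^{-1}\big[(b-b'+b^2m+bb')w_k+bb'me_k\big].$$

Consequently

$$|\tilde e_{k+1}|\ge(1+b)\Big(|m|-\frac{b^2}{|s|}\Big)|\tilde e_k|-\frac{b-b'+3b^2}{|s|}.$$

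Over $h\le k<N$, the subtracted terms sum to at most $4/(h|s|)\le1/9$. Every partial product of the factors $|m|-b^2/|s|$ is at least $1-\frac14-\frac1{36}\ge\frac12$. Therefore

$$|\tilde e_N|\ge\frac12\Big(\frac12-\frac1{36}-\frac29\Big)\prod_{h<k\le N}(1+b_k)\ge ce^{B_N-B_h}.$$

Since $|u_N|\ge|\tilde e_N|-2$, the proof is complete. ∎

### 5.2. Proof of the exact rates

Let $\eta_*=\eta_*(\kappa,\sigma)\in(0,1/16]$ be the constant chosen in Case 2 below. We use the following short-step condition:

$$\alpha<1/R,\quad\text{and either }\rho=0\text{ or }\bar\eta\le\eta_*.\tag{S}$$

**Theorem 5.4.** *Assume (5.1).*

*(a) Under (S), $\ W_N\asymp\Lambda_N=\exp\big(\sum_{\sqrt N<k\le N}\eta_k/k\big)$.*

*(b) If $\alpha=1/R$, then $W_N\asymp\exp\big(\sum_{k\le N}\eta_k/k\big)$.*

*The upper bounds hold for all $N\ge1$, and the lower bounds hold for large $N$.*

*Proof.* **Lower bound in (a).** Take $\lambda=i\omega$ with $\omega=1/(2\sqrt{\sigma N})$. For large $N$ this problem is admissible, $|s|\ge\omega$, and $1-\sigma\omega^2\le|m|\le1$. Lemma 5.3 applies with $h=\lceil36/\omega\rceil\le C\sqrt N$ and gives $W_N+2\ge c\Lambda_N$. Theorem 4.2 gives $W_N\ge1$, so $3W_N\ge c\Lambda_N$.

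**Part (b).** The upper bound is Theorem 3.2. For the lower bound, take (2.1) with $\mu=\rho R^2$ and $\nu=R\sqrt{1-\rho^2R^2}$. Then $|\sigma\lambda|=1$, and

$$\operatorname{Re}\frac1s=\operatorname{Re}\frac1\lambda+\sigma\operatorname{Re}\frac1{1-\sigma\lambda}=\frac{1-\sigma}2+\frac\sigma2=\frac12.$$

Thus $|m|=1$. Apply Lemma 5.3 with the constant $h=\lceil36/|s|\rceil$, and use $W_N\ge1$ again.

**Upper bound in (a).** Since $\|u_N\|^2\le2V_N$, it suffices to show $V_N\le C\Lambda_N^2$. By (3.8) and (5.2), we may take $N=2^i$ with $i\ge1$. Put $\Delta_l=\sum_{2^l\le j<2^{l+1}}q_j^2$. Then (3.8) and the Cauchy–Schwarz inequality give

$$V_{2^{l+1}}+(1-\kappa^2)\Delta_l\le4^{\bar\eta}V_{2^l},\qquad Q_{2N}-Q_N\le\sqrt{\Delta_i/N}\le C\sqrt{V_N/N}.\tag{5.7}$$

Let $h\le N/2\le n<N$. Then $V_N\le4V_n\le C(\|u_n\|^2+A(h,N)^2)$. Insert Lemma 5.2, use $(\sum_{j=n}^{n+h-1}q_j)^2\le h\sum_{j=n}^{n+h-1}q_j^2$, and average over $n$. This yields

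$$V_N\le CA(h,N)^2e^{2(B_N-B_h)}+\frac{Ch^2}N(\Delta_{i-1}+\Delta_i)+\frac{C(\sigma-1)^2}{h^2}\Big(\sum_{j=1}^{2N-1}e^{B_N-B_j}q_j\Big)^2,\tag{5.8}$$

with $C$ independent of $\bar\eta$.

*Case 1: $\rho=0$.* Here $\sigma=1$, so the last term vanishes. By (5.7), $\Delta_{i-1}+\Delta_i\le CV_{N/2}$. Take $h=\lceil\varepsilon\sqrt N\rceil$ with a sufficiently small constant $\varepsilon$. For $N\ge\varepsilon^{-2}$ we get

$$V_N\le CA(h,N)^2\Lambda_N^2+\tfrac1{16}V_{N/2}.\tag{5.9}$$

Since $A(h,N)\le CQ_{2N}$ and $\Lambda_{N/2}^2\le8\Lambda_N^2$, induction gives $V_N\le CQ_{2N}^2\Lambda_N^2$. Bounded values of $N$ are covered by (3.8). Now (5.7) and (5.2) give

$$Q_{2N}\le Q_N+CN^{-(1-\bar\eta)/2}Q_{2N}.$$

The coefficients on the right are summable over dyadic $N$. Hence $\sup_NQ_N\le C$, and $V_N\le C\Lambda_N^2$.

*Case 2: $\rho<0$.* Let $\bar\eta\le1/16$. By (3.8), $V_N\le CN^{1/8}$, so $\sup_NQ_N\le C$ by (5.7). Take $h=\lfloor\sqrt N\rfloor$ and put $A_i=A(h,N)\le C$. For $0\le l\le i$,

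$$\frac1h\sum_{2^l\le j<2^{l+1}}e^{B_N-B_j}q_j\le C\,2^{-(i-l)/4}\sqrt{\Delta_l}.$$

By Cauchy–Schwarz, (5.8) becomes

$$V_{2^i}\le CA_i^2\Lambda_{2^i}^2+C\sum_{l=0}^i2^{-(i-l)/4}\Delta_l.$$

Put $\theta=4^{\bar\eta}\le2^{1/8}$, multiply by $\theta^i$, and sum over $1\le i\le I$. By (5.7), $\Delta_l\le C(\theta V_{2^l}-V_{2^{l+1}})$. So $\Sigma=\sum_{i=1}^I\theta^iV_{2^i}$ satisfies

$$\Sigma\le C+C\sum_{i=1}^I\theta^iA_i^2\Lambda_{2^i}^2+C_1(\theta-\theta^{-1})\Sigma,$$

where $C_1$ depends only on $\kappa$ and $\sigma$. Choose $\eta_*$ so that $C_1(4^{\eta_*}-4^{-\eta_*})\le1/2$. For $\bar\eta\le\eta_*$ we can absorb the last term, and (5.2) gives

$$V_{2^I}\le C\theta^{-I}+C\Lambda_{2^I}^2\sum_{i=1}^I2^{-\bar\eta(I-i)}A_i^2.\tag{5.10}$$

The right side is at most $C\Lambda_{2^I}^2$. ∎

For example, take $\rho=0$ and a constant step $\gamma_k=-\eta\alpha$ with $0\le\eta<1$. For $\alpha<1/R$, the worst-case squared gradient norm has order $N^{-2+\eta}$. This interpolates between the rates of FEG and of extragradient. For $\alpha=1/R$ the order jumps to $N^{-2+2\eta}$.

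The hard problem in part (b) is the negative comonotone test function of [1]. In those experiments, negative steps gave essentially no improvement on it.

**Theorem 5.5.** *Assume (5.1).*

*(a) If $\alpha=1/R$, then $\sup_NW_N<\infty$ if and only if $\sum|\gamma_k|/k<\infty$.*

*(b) Under (S), $\sup_NW_N<\infty$ if and only if $\gamma_k=O(1/\ln k)$.*

*(c) Under (S), suppose that $\gamma_k=O(1/\ln k)$ and $\sum|\gamma_k|/k=\infty$. Then on every admissible problem, $z^k$ and $\bar z^k$ converge to the same zero of $G$, and $\|G(z^N)\|^2=o(1/N^2)$.*

*Proof.* Parts (a) and (b) follow from Theorem 5.4. For (b), note that

$$\eta_N\big(\tfrac12\ln N-1\big)\le\ln\Lambda_N\le\eta_{\lfloor\sqrt N\rfloor}\ln(2\sqrt N).$$

For (c), the preceding proof gives $\sup Q_N<\infty$, so $\sum\|\epsilon_k\|<\infty$. Also $F_k\to0$. By Lemma 5.1, $\mu_k$ has a limit $\mu_\infty$, whichever zero of $G$ is used as the origin.

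Suppose that $\|P_k-v_k\|\ge\varepsilon>0$ for all large $k$. By (5.4), each of the sequences $X_k=\|v_k\|^2$ and $X_k=\|P_k\|^2$ satisfies

$$X_{k+1}\le(1-t_k)X_k+t_k\big(\mu_k^2-(1-t_k)\varepsilon^2\big)+O\big(\|\epsilon_k\|+\eta_{k+1}-\eta_{k+2}\big),$$

with $t_k=(1-\eta_{k+1})/(k+1)$ and $t_k=b_{k+1}$, respectively. In both cases $t_k\to0$, $\sum t_k=\infty$, and the error is summable. So both sequences have upper limit at most $\mu_\infty^2-\varepsilon^2$. This contradicts $\mu_k\to\mu_\infty$.

Hence $v_k$ and $P_k$ have a common limit $z^\infty$ along a subsequence. It is a zero of $G$, because $F_k\to0$ and $v_k-z^k\to0$. If $z^\infty=z^0$, the iterates are constant. Otherwise normalize with $z^*=z^\infty$. Then $\mu_\infty=0$, so $z^k$ and $\bar z^k$ converge to $z^\infty$, and $\sup_{n\geq h}A(h,n)\to0$ as $h\to\infty$. Now (5.9) or (5.10) gives $V_N\to0$ along dyadic $N$, and (3.8) extends this to all $N$. ∎

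## 6. The largest gain from a moving anchor

We now allow arbitrary signs and drop the monotonicity of the schedule. We assume only

$$|\gamma_k|\le\bar\eta\tau\quad\text{for all }k,\qquad0<\bar\eta<1.\tag{6.1}$$

The first two lemmas identify $e^{-\Gamma_N}$ as the gain on strongly monotone problems.

**Lemma 6.1.** *In (3.5), let $0<s\le1$ and $h=\lceil1/s\rceil$. Then $u_N\asymp e^{\Gamma_N-\Gamma_h}$ for all $N\ge h$, with constants depending only on $\bar\eta$.*

*Proof.* Put $t_k=u_k/w_{k-1}$. Then $t_1=s$, and

$$w_k=(1+a_kt_k)w_{k-1},\qquad t_{k+1}=s+\frac{(1-s)t_k}{1+a_kt_k}.$$

If $0<t_k\le ks$, then $|a_kt_k|\le\bar\eta s$, and

$$s+\frac{1-s}{1+s}t_k\le t_{k+1}\le s+\frac{1-s}{1-\bar\eta s}t_k.$$

By induction, $w_k>0$ and $0<t_k\le\min(ks,1/(1-\bar\eta))$ for all $k$. The left inequality also gives $t_N\ge(1-e^{-1})/2$ for $N\ge h$.

Next, $|t_{k+1}-1|\le(1-s)|t_k-1|+C/k$. Dividing by $k$ and summing gives $\sum_{k>h}|t_k-1|/k\le C/(sh)\le C$. Also $\sum_{k\le h}|a_k|t_k\le hs\le2$. Therefore

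$$\ln w_{N-1}=\sum_{k<N}a_kt_k+O(1)=\Gamma_N-\Gamma_h+O(1).$$

Since $u_N=t_Nw_{N-1}$, the lemma follows. ∎

The strongly monotone problem $L_0(x,y)=\frac R4(x^2-y^2)$ has $s=\frac\kappa{2\sigma}(1-\frac\kappa2)\in(0,1)$. So for large $N$,

$$\tau N\|G(z^N)\|\asymp e^{\Gamma_N}D\qquad\text{on }L_0.\tag{6.2}$$

With Theorem 3.2, this settles positive steps: if $0\le\gamma_k\le\bar\eta\tau$, then $W_N\asymp e^{\Gamma_N}$ for large $N$. Such steps preserve the $O(1/N^2)$ rate exactly when $\sum\gamma_k/k<\infty$.

**Lemma 6.2.** *Let $\alpha<1/R$. On every admissible problem with $G$ strongly monotone, $\|G(z^N)\|=O(e^{\Gamma_N}/N)$.*

*Proof.* In this proof, constants may depend on the problem. Strong monotonicity and Lipschitz continuity bound the left side of (3.3) below by $c\|v(z)-v(z')\|^2$. For $k\ge1$ this gives

$$\|v_k\|\le C\|u_k\|/k,\qquad g_k\le C\|u_k\|^2/k,\qquad M_k\ge c\|p_k-v_k\|^2.$$

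By (3.4), $\|u_k-w_k\|\le\|p_k\|+\sigma q_k$. Hence $r_k^2\le C(q_k^2+M_k)+C\|u_k\|^2/k$, and (3.7) yields

$$\tilde r_{k+1}^2\le(1-c)r_k^2+C\|u_k\|^2/k.$$

Both $\|u_k\|$ and $\|u_{k+1}\|$ are at most $\|w_k\|+r_k$, and $r_{k+1}\le\tilde r_{k+1}+\|u_{k+1}\|/k$. So for some $\varepsilon\in(0,1/2)$ and all large $k$,

$$r_{k+1}\le(1-2\varepsilon)r_k+\frac{C\|w_k\|}{\sqrt k},\qquad\|w_{k+1}\|\le(1+a_{k+1})\|w_k\|+\frac{r_k}k.$$

Thus $X_k=\|w_k\|+r_k/(\varepsilon k)$ eventually satisfies $X_{k+1}\le(1+a_{k+1}+Ck^{-3/2})X_k$. It follows that $\|w_k\|=O(e^{\Gamma_k})$. Since $a_k\to0$, the recursion for $r_k$ then gives $r_k=O(e^{\Gamma_k})$, and so $\|u_k\|=O(e^{\Gamma_k})$. ∎

The next lemma shows that the gain collected between times $\sqrt N$ and $N$ must be paid for in the worst case.

**Lemma 6.3.** *If $W_k\le M$ for all $k$, then $\Lambda_N\le CM$ for all $N$.*

*Proof.* By (3.6), $u_k$ is a polynomial in $s$ of degree at most $k$.

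*A disc of admissible problems.* Fix a small constant $\varepsilon>0$, and let $s\ne0$ satisfy $|s-\varepsilon|\le\varepsilon$. The root $\lambda$ of $\lambda(1-\sigma\lambda)=s$ near zero has $|\lambda|\le\kappa/(2\sigma)$, and

$$\operatorname{Re}\frac1\lambda=\operatorname{Re}\frac1s-\operatorname{Re}\frac\sigma{1-\sigma\lambda}\ge\frac1{2\varepsilon}-2\sigma\ge0.$$

This problem is admissible, so $|u_k|\le M$ on the disc. Outside the disc, the maximum principle for $u_k/(s-\varepsilon)^k$ gives Bernstein's bound $|u_k|\le M(|s-\varepsilon|/\varepsilon)^k$.

*The circle $|m|=1$.* Here $|s-\varepsilon|^2=\varepsilon^2+(1-\varepsilon)|s|^2$, so $|u_k|\le Me^{Ck|s|^2}$. For $s\neq0$ put $n=\lceil|s|^{-2}\rceil$. Then $|u_k|\le CM$ for $k\le2n$, and hence $|w_k-w_n|\le CM$ for $n\le k\le2n$. Since

$$u_{2n}-u_n=s\sum_{k=n}^{2n-1}(w_k-u_k)\qquad\text{and}\qquad n|s|\ge1,$$

we get $|w_n|\le CM$.

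On this circle $|u_{k+1}-w_k|=|u_k-w_k|$. The matrix bound in the proof of Lemma 3.1 shows that $|w_k|^2+|u_k-w_k|^2$ grows by at most $e^{2b_{k+1}}$ per step. Thus $|u_N|\le CMN/n$ for $N>n$. As $\operatorname{Re}s\ge0$, for every $N$ we have

$$|u_N|\le CM(1+N|s|^2)\le CM\,|1+\sqrt N(1-m)|^2\qquad(|m|=1).\tag{6.3}$$

*Reflection.* Regard $u_N$ as a polynomial in $m$, and let $u_N^-$ be the corresponding polynomial for the schedule $-\gamma$. By (3.6),

$$u_N^-(m)=-m^Nu_N(1/m).$$

So $u_N^-$ also satisfies (6.3). The function $1+\sqrt N(1-m)$ has no zero in $|m|\le1$. By the maximum principle, $|u_N^-(m)|\le CM|1+\sqrt N(1-m)|^2$ throughout that disc. At $m=1-1/\lfloor\sqrt N\rfloor$ the right side is at most $9CM$. By Lemma 6.1 applied to $-\gamma$, the left side is at least $c\Lambda_N$. ∎

**Theorem 6.4.** *There is a constant $C_0=C_0(\kappa,\sigma,\bar\eta)$ with the following properties.*

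*(a) Let $\alpha\le1/R$. If a schedule satisfies (6.1) and $\sup_NW_N\le M$, then on $L_0$, for large $N$,*

$$\|G(z^N)\|\ge\frac{c_M\,D}{\tau N(\ln N)^{\log_2M+C_0}},$$

*where $c_M>0$ depends only on $M,\kappa,\sigma,\bar\eta$.*

*(b) Assume (S), and let $p>0$. The schedule $\gamma_1=-\tau\bar\eta$, $\gamma_k=-\tau\min(\bar\eta,p/\ln k)$ for $k\ge2$ has $\sup_NW_N\le2^{p+C_0}$. It gives $\|G(z^N)\|=o(1/N)$ on every admissible problem, and*

$$\|G(z^N)\|=O\Big(\frac1{N(\ln N)^p}\Big)$$

*on every admissible problem with $G$ strongly monotone.*

*Proof.* (a) Starting from $N\ge2$, the map $n\mapsto\lfloor\sqrt n\rfloor$ reaches $1$ in at most $1+\log_2\log_2N$ steps. Applying Lemma 6.3 at each step gives

$$e^{-\Gamma_N}\le e\,(CM)^{1+\log_2\log_2N}=e\,CM\,(\log_2N)^{\log_2(CM)}.$$

Now use (6.2).

(b) This schedule satisfies (5.1). Comparison with $\int dt/(t\ln t)$ gives $\Lambda_N\le e\,2^p$ and $\Gamma_N=-p\ln\ln N+O(1)$, where the last constant may depend on $p$. Apply Theorem 5.4(a), Theorem 5.5(c) and Lemma 6.2. ∎

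## 7. Conclusion

Moving the anchor along the gradient cannot improve the leading worst-case constant of FEG. It can give an unbounded gain on individual problems, but the FEG schedules of [1] have $\sum|\gamma_k|/k<\infty$ and gain at most a constant on $L_0$. With an extragradient step below $1/R$, negative anchor steps of order $1/\ln k$ keep the optimal rate and gain a power of $\ln N$. Under (6.1) and (S), each doubling of the worst-case constant buys one more factor of $\ln N$, up to a bounded shift in the exponent.

The results of Sections 5 and 6 concern FEG with predetermined, bounded anchor steps. We do not know their exact counterparts for EAG-V, for unbounded or adaptive schedules, or for large anchor steps when $\rho<0$ and $\alpha<1/R$.

## References

1. J. K. Alcala, Y. T. Chow and M. Sunkula, *Moving anchor extragradient methods for smooth structured minimax problems*, arXiv:2308.12359.
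2. J. K. Alcala, Y. T. Chow and M. Sunkula, *Stochastic moving anchor algorithms and a Popov's scheme with moving anchor*, arXiv:2506.07290.
3. W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, arXiv:2001.00602.
4. R. I. Boţ, E. Chenchene and J. M. Fadili, *Fast Krasnoselskii–Mann method with overrelaxation and preconditioners*, arXiv:2411.18574.
5. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
6. N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, *Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems*, COLT, 2020.
7. E. Gorbunov, N. Loizou and G. Gidel, *Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, AISTATS, 2022.
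8. B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967).
9. S. Lee and D. Kim, *Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems*, NeurIPS, 2021.
10. F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. 15 (2021).
11. A. M. Ostrowski and O. Taussky, *On the variation of the determinant of a positive definite matrix*, Indag. Math. 13 (1951).
12. H. Shugart and J. M. Altschuler, *Min-max optimization is strictly easier than variational inequalities*, arXiv:2511.03052.
13. J. J. Suh, J. Park and E. K. Ryu, *Continuous-time analysis of anchor acceleration*, arXiv:2304.00771.
14. D. Sun, L. Zhang and W. Zhao, *Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity*, arXiv:2607.07585.
15. Q. Tran-Dinh and N. Nguyen-Trung, *Accelerated extragradient-type methods, Part 2: Generalization and sublinear convergence rates under co-hypomonotonicity*, arXiv:2501.04585.
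16. T. Yoon and E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, ICML, 2021.
17. Y.-X. Yuan and Y. Zhang, *Symplectic extra-gradient type method for solving general non-monotone inclusion problem*, arXiv:2406.10793.
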